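# The cost of a GMRES step for Sylvester equations and the separation of the fields of values

Claude

*Autonomous unpublished manuscript*

Block GMRES for the Sylvester equation $AX-XB=C$ has to solve a small least squares problem, whereas FOM only solves a small Sylvester equation. We ask whether the separation between the fields of values of $A$ and $B$, which controls the convergence of GMRES, also controls the cost of this problem. For real data with disjoint fields of values, we correct the Hessenberg matrix by the solution of one Riccati equation. This gives a Sylvester preconditioner whose condition number is at most $1+p$, where $p$ is the order of $B$, and at most $2$ if $B$ is normal or $A$ is symmetric, however small the separation. In exact arithmetic, $O(\sqrt p\,\log(1/\varepsilon))$, respectively $O(\log(1/\varepsilon))$, small Sylvester solves then give the GMRES residual with an error of at most $\varepsilon$ times the norm of the initial residual. Both constants are sharp for this preconditioner, and no correction chosen independently of $B$ has better bounds uniformly in $B$. If only the spectrum of $B$ is kept away from the field of values of $A$, no preconditioner of generalized Sylvester form has a bound depending on the dimensions alone, and one GMRES step can solve any multiterm equation with symmetric positive definite coefficients.

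**Keywords:** Sylvester equation, GMRES, FOM, field of values, least squares, Riccati equation, preconditioning

**AMS subject classification:** 65F10, 65F08, 65F45

## 1. Introduction

We are concerned with the equation

$$\mathcal S(X)=AX-XB=C,\qquad A\in\mathbb R^{N\times N},\quad B\in\mathbb R^{p\times p},\quad C\in\mathbb R^{N\times p}.\tag{1.1}$$

The block FOM and GMRES methods correct an initial guess within the same block Krylov subspace of $A$, of dimension $n$ and block size $q$. FOM leads to an $n\times p$ Sylvester equation, which the method of Bartels and Stewart [2] solves in $O(n^3+p^3)$ operations. GMRES leads to a least squares problem with $np$ unknowns. Robbé and Sadkane [15] treat it in Kronecker form, where a dense QR factorization takes $O(n^3p^3)$ operations. They prove a convergence bound for GMRES when the fields of values $\mathcal F(A)$ and $\mathcal F(B)$ are disjoint. They also show that stagnation is impossible under the weaker condition $\mathcal F(A)\cap\mathrm{sp}(B)=\emptyset$.

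Several authors have worked on this least squares problem and on its two-sided analogue, which goes back to Hu and Reichel [8] and to Jaimoukha and Kasenally [9]. Jia and Sun [10] gave a structured QR solver. Lin and Simoncini [12] gave a direct method and a preconditioned CGLS method, and Agoujil et al. [1] also used direct and iterative solvers. For diagonal $B$ the problem splits into $p$ independent ones (see Soodhalter [18]), at a total cost of $O(n^3p)$. A small block size helps direct solvers, but the GMRES residual need not keep a low rank [15, example 5.5], so $q=p$ must be expected after a restart. Palitta and Simoncini [14] identify this problem as the main reason why minimal residual methods are seldom used for matrix equations. Lund and Palitta [13] avoid it by modifying the Hessenberg matrix, following Frommer et al. [6], and so give up exact minimization. For general nonsymmetric data, we know of no iterative solver with a proved iteration bound that is independent of the conditioning of $\mathcal S$.

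In this note we ask whether the two conditions of [15] say anything about the *cost* of a GMRES step. The first one does and the second one does not. Section 2 associates a Riccati equation with the least squares problem. Section 3 contains the main result: when the fields of values are disjoint, the least squares form is equivalent to the squared norm of a square Sylvester operator, with constants that do not deteriorate as the separation shrinks. Section 4 derives an algorithm and extends it to two-sided methods. For $q=p$, a fixed number of Arnoldi steps and a fixed accuracy, it reduces the costs $O(p^6)$ and $O(p^4)$ quoted above to $O(p^{3.5})$ and $O(p^3)$. Section 5 deals with sharpness, and section 6 with overlapping fields of values.

The Riccati techniques that we use, namely completion of squares and comparison of solutions, are classical (see Willems [20]). The pair of solutions compared in lemma 2.3 is the one that determines the robust stability margin of Glover and McFarlane [7]. Their application to GMRES, and the resulting bounds, appear to be new.

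We write $E^*$ for the transpose of $E$ and $E_{\rm s}=(E+E^*)/2$ for its symmetric part. The relation $E\preceq F$ means that $F-E$ is symmetric positive semidefinite. The norm and the adjoint of $\mathcal S$ refer to the Frobenius inner product, so that $\mathcal S^{\rm adj}(Y)=A^*Y-YB^*$. We put $d=\mathrm{dist}(\mathcal F(A),\mathcal F(B))$. The operator $\mathcal S$ is nonsingular, arithmetic is exact, and a Schur factorization is counted at cubic cost.

## 2. The least squares problem and a Riccati equation

### 2.1. The projected problem

Let $R_0=C-\mathcal S(X_0)$. After $m$ steps, the block-Arnoldi algorithm yields an orthonormal basis $\mathcal V\in\mathbb R^{N\times n}$ of $\mathcal K_m(A,R_0)$, with

$$A\mathcal V=\mathcal VH+V_+L,\qquad R_0=\mathcal V\Lambda,$$

where $[\mathcal V,V_+]$ has orthonormal columns. With $\mathcal S_H(Y)=HY-YB$, the residual of $X_0+\mathcal VY$ satisfies

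$$\|R_0-\mathcal S(\mathcal VY)\|_F^2=\|\Lambda-\mathcal S_H(Y)\|_F^2+\|LY\|_F^2 .$$

FOM annihilates the first term on the right, while GMRES minimizes the sum. The minimizer $Y^g$, whose residual we denote by $R^g$, solves

$$\mathcal S_H^{\rm adj}\big(\mathcal S_H(Y)\big)+L^*LY=\mathcal S_H^{\rm adj}(\Lambda).\tag{2.1}$$

The quadratic form of this system is

$$\Phi(Y)=\|HY-YB\|_F^2+\|LY\|_F^2=\|\mathcal S(\mathcal VY)\|_F^2.\tag{2.2}$$

If a quadratic form $\Psi$ is used as a preconditioner, the resulting condition number is $\max(\Psi/\Phi)/\min(\Psi/\Phi)$.

Suppose that $d>0$. The field of values of a real matrix $E$ is convex and symmetric about the real axis. Its projection on this axis and its intersection with it are therefore both equal to $[\lambda_{\min}(E_{\rm s}),\lambda_{\max}(E_{\rm s})]$. Hence $d$ is the gap between the intervals belonging to $A$ and $B$. We may change the signs of $A,B,C$, and shift $A$ and $B$ by the same real scalar, without affecting the iterates. We thus arrange that

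$$\lambda_{\min}(A_{\rm s})=d,\qquad\lambda_{\max}(B_{\rm s})=0.\tag{2.3}$$

We also note that

$$B_{\rm s}\preceq0\preceq A_{\rm s}\quad\Longrightarrow\quad\|A\|_2\le\|\mathcal S\|\ \text{ and }\ \|B\|_2\le\|\mathcal S\|.\tag{2.4}$$

Indeed, if $v$ is a real unit vector and $\beta=v^*Bv\le0$, then $\|Ax\|_2\le\|(A-\beta I)x\|_2=\|\mathcal S(xv^*)v\|_2\le\|\mathcal S\|\,\|x\|_2$. The bound for $B$ follows by transposition.

### 2.2. Two solutions of a Riccati equation

Here and in section 3, $H$, $L$ and $B$ are arbitrary real matrices such that

$$H_{\rm s}\succeq\delta I\ \text{ for some }\delta>0,\qquad D:=-(B+B^*)\succeq0,\tag{2.5}$$

and $\Phi$ is defined by the first equality in (2.2). Under (2.3), this holds with $\delta=d$. For symmetric $\Pi$, put

$$\mathcal R(\Pi)=H^*\Pi+\Pi H+\Pi^2-L^*L .$$

We use the following standard result [21, chapter 13]. If $F$ has no eigenvalue on the imaginary axis, then $F^*\Pi+\Pi F-\Pi^2+L^*L=0$ has a solution $\Pi\succeq0$ such that all the eigenvalues of $F-\Pi$ have negative real part. Let $P$ and $Q$ be the solutions obtained with $F=-H$ and $F=H$ respectively. Then

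$$P\succeq0,\qquad Q\succeq0,\qquad\mathcal R(P)=\mathcal R(-Q)=0 .$$

**Lemma 2.1.** If $\Pi$ is symmetric and $Y,W$ are matrices of the same size with $n$ rows, then

$$\|(H+\Pi)Y+W\|_F^2=\|HY+W\|_F^2+\|LY\|_F^2+2\,\mathrm{trace}(Y^*\Pi W)+\mathrm{trace}\big(Y^*\mathcal R(\Pi)Y\big).$$

*Proof.* Expand the square of $(HY+W)+\Pi Y$ and use $2\,\mathrm{trace}(Y^*\Pi HY)=\mathrm{trace}(Y^*(H^*\Pi+\Pi H)Y)$. □

The next lemma compares $P$ with other semidefinite matrices.

**Lemma 2.2.** Let $\Pi\succeq0$.

1. If $\mathcal R(\Pi)\succeq0$, then $P\preceq\Pi$.
2. If
$$\|Hx+w\|_2^2+\|Lx\|_2^2+2x^*\Pi w\ge0\qquad\text{for all }x,w\in\mathbb R^n,\tag{2.6}$$
then $\Pi\preceq P$. The matrix $P$ itself satisfies (2.6).

*Proof.* Put $E=\Pi-P$ and $G=H+(\Pi+P)/2$. Then $G_{\rm s}$ is positive definite and

$$\mathcal R(\Pi)=\mathcal R(\Pi)-\mathcal R(P)=G^*E+EG.$$

If $Ex=\lambda x$ with $x\neq0$, then $x^*\mathcal R(\Pi)x=2\lambda\,x^*G_{\rm s}x$. Hence $\mathcal R(\Pi)\succeq0$ implies $E\succeq0$, and $\mathcal R(\Pi)\preceq0$ implies $E\preceq0$.

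By lemma 2.1, the left-hand side of (2.6) equals $\|(H+\Pi)x+w\|_2^2-x^*\mathcal R(\Pi)x$. So (2.6) is equivalent to $\mathcal R(\Pi)\preceq0$. □

The essential point is that $P$ is bounded by a multiple of $Q$ that does not depend on $L$.

**Lemma 2.3.** We have $P\preceq\mu Q$, where $\mu=\min\{n,\ \tfrac12(1+\|H\|_2/\delta)\}$.

*Proof.* We first show that $Q$ is nonsingular. It satisfies

$$H^*Q+QH+L^*L=Q^2.\tag{2.7}$$

If $Qx=0$, then (2.7) gives $Lx=0$ and then $QHx=0$. Thus $\mathrm{Null}(Q)$ is invariant under $H$, and $H-Q$ coincides with $H$ on it. The eigenvalues of $H$ and of $H-Q$ lie in opposite open half-planes, so $\mathrm{Null}(Q)=\{0\}$.

With $Z=Q^{-1}$, relation (2.7) becomes

$$ZL^*LZ=I-HZ-ZH^*.\tag{2.8}$$

Taking traces, we get

$$\|LZ\|_2^2\le\|LZ\|_F^2=n-2\,\mathrm{trace}(ZH_{\rm s})\le n.$$

Testing (2.8) with a dominant eigenvector of $Z$ gives $2\delta\|Z\|_2\le1$. We can therefore write $Z=(I+T)/(4\delta)$ with $T$ symmetric and $\|T\|_2\le1$. Then

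$$ZL^*LZ=I-\frac{H_{\rm s}}{2\delta}-\frac{HT+TH^*}{4\delta}\preceq\Big(\frac12+\frac{\|H\|_2}{2\delta}\Big)I .$$

The two estimates give $ZL^*LZ\preceq\mu I$, that is, $L^*L\preceq\mu Q^2$. Using (2.7) again,

$$\mathcal R(\mu Q)=\mu(Q^2-L^*L)+\mu^2Q^2-L^*L=(\mu+1)(\mu Q^2-L^*L)\succeq0 .$$

The first part of lemma 2.2 completes the proof. □

## 3. Equivalence with a square Sylvester operator

We now replace $H$ by $H+P$ in the operator of FOM, and put

$$\Psi(Y)=\|\mathcal S_{H+P}(Y)\|_F^2=\|(H+P)Y-YB\|_F^2 .$$

**Proposition 3.1.** Assume (2.5). Then for all $Y\in\mathbb R^{n\times p}$,

$$\Phi(Y)\le\Psi(Y)\le\kappa\,\Phi(Y),\qquad\kappa=\min\Big\{1+n,\ 1+p,\ \frac32+\frac{\|H\|_2}{2\delta}\Big\}.$$

One can also take $\kappa=2$ if $B$ is normal or $H$ is symmetric, and $\kappa=1$ if $B$ is skew-symmetric.

*Proof.* Apply lemma 2.1 with $W=-YB$, first to $\Pi=P$ and then to $\Pi=-Q$. Since $Y^*\Pi Y$ is symmetric, we obtain

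$$\Psi(Y)=\Phi(Y)+\mathrm{trace}(Y^*PYD),\tag{3.1}$$

$$0\le\|(H-Q)Y-YB\|_F^2=\Phi(Y)-\mathrm{trace}(Y^*QYD).\tag{3.2}$$

Because $D\succeq0$, the map $\Pi\mapsto\mathrm{trace}(Y^*\Pi YD)$ is monotone. So (3.1) gives $\Phi\le\Psi$, with equality when $D=0$. Lemma 2.3 and (3.2) give

$$\mathrm{trace}(Y^*PYD)\le\mu\,\mathrm{trace}(Y^*QYD)\le\mu\,\Phi(Y).\tag{3.3}$$

This proves the first and the third bounds in $\kappa$.

For the second bound, let $Y\neq0$ have rank $r\le p$. Write $Y=UY'$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns, and put

$$H'=U^*HU,\qquad L'=\begin{pmatrix}LU\\(I-UU^*)HU\end{pmatrix}.$$

The triple $(H',L',B)$ satisfies (2.5). Denote its form and its Riccati solution by $\Phi'$ and $P'$. For $x,w\in\mathbb R^r$,

$$\|HUx+Uw\|_2^2+\|LUx\|_2^2=\|H'x+w\|_2^2+\|L'x\|_2^2 .$$

Applied column by column, this identity shows that $\Phi'(Y')=\Phi(Y)$. It also shows that $U^*PU$ satisfies (2.6) for $(H',L')$, so that $U^*PU\preceq P'$ by lemma 2.2. Inequality (3.3) for the new triple, whose first matrix has order $r$, now yields

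$$\mathrm{trace}(Y^*PYD)\le\mathrm{trace}(Y'^*P'Y'D)\le r\,\Phi'(Y')\le p\,\Phi(Y).$$

It remains to treat the special cases. Let $B'$ be either $B$ or $B^*$. Lemma 2.1 with $\Pi=P$ and $W=YB'$ has a nonnegative left-hand side, hence

$$\mathrm{trace}(Y^*PYD)\le\|HY+YB'\|_F^2+\|LY\|_F^2.\tag{3.4}$$

If $B$ is normal, choose $B'=B^*$, so that $\|YB'\|_F=\|YB\|_F$. If $H$ is symmetric, choose $B'=B$. In both cases, expansion of the squares gives

$$\|HY-YB\|_F^2-\|HY+YB'\|_F^2=2\,\mathrm{trace}(Y^*H_{\rm s}YD)\ge0 .$$

The right-hand side of (3.4) is thus at most $\Phi(Y)$, and (3.1) gives $\Psi\le2\Phi$. □

**Remark 3.2.**

1. The Hessenberg structure of $H$ has not been used. The result applies to any search space, for instance to a rational or an augmented Krylov subspace.

2. A customary preconditioner (see [1,8,12]) drops the cross term in $\Phi$. In our setting it is
$$\Psi_0(Y)=\|HY\|_F^2+\|LY\|_F^2+\|YB\|_F^2 .$$
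Lemma 2.1 with $W=0$ shows that $\Phi\le\Psi\le2\Psi_0$, so $\Psi$ never overestimates $\Phi$ by more than twice as much as $\Psi_0$ does. For symmetric $H$, the form $\Psi_0$ is equally good. Example 5.3 shows that it can be arbitrarily worse otherwise.

## 4. The cost of a minimal residual step

### 4.1. Block GMRES

Proposition 3.1 leads to the following solver for (2.1) when $d>0$.

**Algorithm 4.1** (Solution of the least squares problem).

1. Change the signs if necessary and shift, so that (2.3) holds. The extreme eigenvalues of $H_{\rm s}$ and $B_{\rm s}$ suffice for this.
2. Compute the solution $P\succeq0$ of $H^*P+PH+P^2=L^*L$, for example by the Schur method [11].
3. Compute Schur factorizations of $H+P$ and $B$.
4. Apply the conjugate gradient method to (2.1), starting from $Y=0$, with the preconditioner $\mathcal S_{H+P}^{\rm adj}\circ\mathcal S_{H+P}$.

Each iteration of step 4 requires two Sylvester solves, which reuse the factorizations of step 3.

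**Corollary 4.2.** Assume that $d>0$ and let $0<\varepsilon<1$. Put $\kappa=2$ if $B$ is normal or $A$ is symmetric, and

$$\kappa=\min\Big\{1+n,\ 1+p,\ \frac32+\frac{\|\mathcal S\|}{2d}\Big\}$$

otherwise. After $j=\lceil\frac12\sqrt\kappa\,\ln(2/\varepsilon)\rceil$ iterations, algorithm 4.1 gives an approximation whose residual $R^{(j)}$ satisfies

$$\|R^{(j)}-R^g\|_F\le\varepsilon\|R_0\|_F .$$

Apart from the Arnoldi process and the update of $X_0$, the number of operations is

$$O\big(n^3+p^3+\sqrt\kappa\,(n^2p+np^2)\ln(2/\varepsilon)\big).$$

If $B_{\rm s}$ is a multiple of the identity, one iteration gives $Y^g$ exactly.

*Proof.* By (2.4) and proposition 3.1, the spectrum of the preconditioned operator lies in $[1/\kappa,1]$. It reduces to $\{1\}$ in the last case. By (2.2), the energy norm of the error $Y^{(j)}-Y^g$ is $\|R^{(j)}-R^g\|_F$. Its initial value $\|R_0-R^g\|_F$ is at most $\|R_0\|_F$, because $R_0-R^g$ is an orthogonal projection of $R_0$. The usual conjugate gradient estimate [16] gives

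$$\|R^{(j)}-R^g\|_F\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\|R_0\|_F\le2e^{-2j/\sqrt\kappa}\|R_0\|_F .$$

Steps 1–3 take $O(n^3+p^3)$ operations, and one iteration takes $O(n^2p+np^2)$. □

**Remark 4.3.**

1. For $\kappa=2$, the convergence factor is $3-2\sqrt2<0.172$. Eleven iterations then suffice for $\varepsilon=10^{-8}$, whatever the values of $n$, $p$ and $d>0$.

2. Let $n,p\le s$, and suppose that matrices of order $s$ are multiplied in $O(s^\omega)$ operations, with $\omega>2$. A triangular Sylvester equation can be solved recursively at the same cost [5]. The total is then $O(s^3+s^{\omega+1/2}\ln(2/\varepsilon))$. Since $\omega=2.38$ is admissible [4], a GMRES step with $d>0$ and fixed accuracy has, in theory, cubic cost for every $B$.

### 4.2. Two-sided methods

The methods of [1,8,9,12] minimize the residual over corrections $\mathcal VY\mathcal W^*$, where $\mathcal W$ has $\hat n$ orthonormal columns. Write $B^*\mathcal W=\mathcal W\hat B^*+W_+\hat L$, where $[\mathcal W,W_+]$ has orthonormal columns. The form of the normal equations is then

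$$\Phi_2(Y)=\|\mathcal S(\mathcal VY\mathcal W^*)\|_F^2=\|HY-Y\hat B\|_F^2+\|LY\|_F^2+\|Y\hat L^*\|_F^2 .$$

When $d>0$, we now choose the shift so that $A_{\rm s}\succeq\frac d2I$ and $B_{\rm s}\preceq-\frac d2I$. Let $P$ and $\hat P$ be the Riccati solutions for $(H,L)$ and $(-\hat B^*,\hat L)$, and put

$$\Psi_2(Y)=\|(H+P)Y-Y(\hat B-\hat P)\|_F^2 .$$

**Proposition 4.4.** Assume that $d>0$ and let $\hat\kappa=\min\{1+n,\ 1+\hat n,\ \frac32+\|\mathcal S\|/d\}$. Then

$$\Phi_2\le\Psi_2\le\big(1+2\sqrt{\hat\kappa}\big)^2\,\Phi_2 .$$

*Proof.* Define

$$T_0=HY-Y\hat B,\qquad T_1=(H+P)Y-Y\hat B,\qquad T_2=HY-Y(\hat B-\hat P).$$

Apply proposition 3.1 to $Y$ with the triple $(H,L,\hat B)$, and to $Y^*$ with the triple $(-\hat B^*,\hat L,-H^*)$. In view of (2.4), this gives

$$\|T_1\|_F^2\le\hat\kappa\,\Phi_2(Y),\qquad\|T_0\|_F^2+\|Y\hat L^*\|_F^2\le\|T_2\|_F^2\le\hat\kappa\,\Phi_2(Y).$$

Since $\Psi_2(Y)=\|T_1+T_2-T_0\|_F^2$, the upper bound follows from the triangle inequality. The triple $(H,L,\hat B-\hat P)$ also satisfies (2.5). Hence $\Psi_2(Y)\ge\|T_2\|_F^2+\|LY\|_F^2\ge\Phi_2(Y)$. □

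Thus $O(\sqrt{\hat\kappa}\ln(2/\varepsilon))$ small Sylvester solves suffice here too. For the Lyapunov equation, with $B=-A^*$ and $\mathcal W=\mathcal V$, we have $\hat P=P$, and a single Riccati equation is needed.

## 5. Sharpness and optimality

### 5.1. Three examples

The first example shows that the bound $1+p$ cannot be lowered for any $p\ge2$.

**Example 5.1.** Let $n=p\ge2$ and let $e_0,\dots,e_n$ be the canonical basis of $\mathbb R^{n+1}$. Put $E_0=[e_0,\dots,e_{n-1}]$ and $E_1=[e_1,\dots,e_n]$. Let $A_0$ be the skew-symmetric matrix with entries $(-1)^{j-i+1}$ for $i<j$. Then

$$A_0(E_0+E_1)=E_0-E_1 .$$

Let $J$ be the nilpotent upper Jordan block of order $n$, and let $f$ be the last canonical vector of $\mathbb R^n$. For $0<d<1$, take

$$A=A_0+dI,\qquad B=(I+J)^{-1}(J-I),\qquad R_0=E_0+E_1,\qquad m=1 .$$

We have $(I+J)D(I+J)^*=2(I-JJ^*)=2ff^*$. So $D$ is semidefinite of rank one, and (2.3) holds.

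For $u,v\in\mathrm{Range}(R_0)$ we have $e_n^*A_0u=-e_n^*u$, and therefore

$$\|Au+v\|_2^2\ge\big(e_n^*v-(1-d)e_n^*u\big)^2\ge-4(1-d)(e_n^*u)(e_n^*v).$$

This is (2.6) for $\Pi=2(1-d)\mathcal V^*e_ne_n^*\mathcal V$. Hence $P\succeq\Pi$.

Now let $F=\mathrm{diag}(1,2,\dots,n)$ and $X=\mathcal VY=R_0F(I+J)$. Then

$$\mathcal S(X)=2(E_0F-E_1FJ)+dX=2E_0+dX,$$

$$\mathrm{trace}(Y^*PYD)\ge2(1-d)\,e_n^*XDX^*e_n=4(1-d)n^2 .$$

As $d\to0$, $\Phi(Y)$ tends to $4n$. By (3.1) and proposition 3.1, $\Psi(Y)/\Phi(Y)$ tends to $1+n$. On the other hand, the ratio equals $1$ for any $Y\neq0$ with $YD=0$. The condition number therefore tends to $1+p$.

The constant $2$ is sharp as well.

**Example 5.2.** Take $m=1$ and

$$A=\begin{pmatrix}t&1\\1&2/t\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad R_0=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad t>0 .$$

Then $H=t$, $L=1$ and $P=\sqrt{1+t^2}-t$. The ratio $\Psi/\Phi$ equals $1$ at $Y=(1,0)$, and it tends to $2$ at $Y=(0,1)$ as $t\to0$.

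The third example compares $\Psi$ with the FOM operator and with the form $\Psi_0$ of remark 3.2.

**Example 5.3.** Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $B=\mathrm{diag}(\Omega,\Omega)$, $H=dI+B$ and $L=\mathrm{diag}(1,1,0,0)$. These data arise for $m=1$ from

$$A=\begin{pmatrix}H&-L\\L&dI\end{pmatrix},\qquad R_0=\begin{pmatrix}I\\0\end{pmatrix}.$$

The matrices $L$ and $I-L$ commute with $B$, and we find the following values.

| $Y$ | $\Phi(Y)$ | $\lVert\mathcal S_H(Y)\rVert_F^2$ | $\Psi_0(Y)$ |
|---|---|---|---|
| $L$ | $2(1+d^2)$ | $2d^2$ | $2(3+d^2)$ |
| $I-L$ | $2d^2$ | $2d^2$ | $2(2+d^2)$ |

The condition numbers of these two preconditioners are thus at least $1/d^2$ and $2/(3d^2)$. In contrast, $\Psi=\Phi$, because $B$ is skew-symmetric.

### 5.2. Other corrections of the Hessenberg matrix

Consider the forms

$$\Psi_\Gamma(Y)=\|\Gamma_0Y-\Gamma_1YB\|_F^2,\qquad\Gamma_0,\Gamma_1\in\mathbb R^{n\times n},$$

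where $\Gamma_0$ and $\Gamma_1$ may depend on $H$ and $L$, but not on $B$. They include the FOM operator and the harmonic modification of $H$ studied in [6,13]. The next proposition shows that $\Psi$ is the least of these forms that majorizes $\Phi$ for all $B$.

**Proposition 5.4.** Let $H_{\rm s}$ be positive definite and $p\ge2$. Assume that $\Phi\le\Psi_\Gamma$ for every $B\in\mathbb R^{p\times p}$ with $B_{\rm s}\preceq0$. Then $\Psi\le\Psi_\Gamma$ for every such $B$.

*Proof.* Let $\mathrm{Re}\,z\le0$ and $y\in\mathbb C^n$. Take $B=\begin{pmatrix}\mathrm{Re}\,z&\mathrm{Im}\,z\\-\mathrm{Im}\,z&\mathrm{Re}\,z\end{pmatrix}$ and $Y=[\mathrm{Re}\,y,\mathrm{Im}\,y]$, completed by zeros if $p>2$. The hypothesis becomes

$$\|(\Gamma_0-z\Gamma_1)y\|_2^2\ge\|(H-zI)y\|_2^2+\|Ly\|_2^2.\tag{5.1}$$

Letting $z\to-\infty$ shows that $\Gamma_1$ is nonsingular. Then (5.1) shows that all the eigenvalues of $\Gamma=\Gamma_1^{-1}\Gamma_0$ have positive real part. For imaginary $z$, the right-hand side of (5.1) equals $\|(H+P-zI)y\|_2^2$, by (3.1).

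Now fix $B$ and $Y$. By continuity we may suppose that $D$ is positive definite. Then $\int_0^\infty e^{tB}De^{tB^*}\,dt=I$. Define

$$u(t)=Ye^{tB}D^{1/2}\quad(t\ge0),\qquad u(t)=e^{t\Gamma}YD^{1/2}\quad(t<0).$$

This function is continuous, and $u$ and $u'$ are square integrable. Moreover, $\Gamma_0u-\Gamma_1u'$ vanishes for $t<0$. Plancherel's theorem and (5.1) on the imaginary axis give

$$\Psi(Y)=\int_0^\infty\|(H+P)u-u'\|_F^2\,dt\le\int_{\mathbb R}\|(H+P)u-u'\|_F^2\,dt\le\int_{\mathbb R}\|\Gamma_0u-\Gamma_1u'\|_F^2\,dt=\Psi_\Gamma(Y).\quad\square$$

Consequently, any pair of bounds $\Phi\le\Psi_\Gamma\le c\,\Phi$ that holds for all these $B$ also holds for $\Psi$. By example 5.1, no choice of $\Gamma_0$ and $\Gamma_1$ guarantees $c<1+p$ for all $H$ and $L$.

## 6. Overlapping fields of values

We now assume only that $\mathcal F(A)\cap\mathrm{sp}(B)=\emptyset$. The following proposition shows that there is no analogue of the bound $1+p$, even if the preconditioner may depend on all the data.

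**Proposition 6.1.** Let $\tau>1$ and $c\ge1$. There is a problem with $n=p=2$, $\|A\|_2=1$ and $\mathrm{sp}(B)=\{\pm\tau\}$ for which no operator

$$\mathcal T(Y)=\Gamma_0YK_0-\Gamma_1YK_1,\qquad\Gamma_i,K_i\in\mathbb R^{2\times2},\tag{6.1}$$

satisfies $\Phi(Y)\le\|\mathcal T(Y)\|_F^2\le c\,\Phi(Y)$ for all $Y$.

*Proof.* Let $E_0$ and $E_1$ be as in example 5.1 with $n=2$. Let $A$ be the lower shift matrix of order $3$, so that $AE_0=E_1$. Take $m=1$, $R_0=\mathcal V=E_0$ and

$$B=\begin{pmatrix}0&\eta\tau^2\\\eta^{-1}&0\end{pmatrix},\qquad\eta>0 .$$

The substitution $Y=[y_1,\eta y_2]$ preserves the form (6.1). In terms of $Y'=[y_1,y_2]$,

$$\Phi=\|E_1y_1-E_0y_2\|_2^2+\eta^2\|E_1y_2-\tau^2E_0y_1\|_2^2 .$$

As $\eta\to0$, this tends to a form that vanishes exactly on the multiples of $I_2$.

Suppose that suitable operators exist for a sequence $\eta\to0$. As operators on $Y'$ they are bounded, so a subsequence converges to some $\mathcal T_0$. The null space of $\mathcal T_0$, real or complex, is spanned by $I_2$. The operators (6.1) are the tensors of rank at most two in $\mathbb R^{2\times2}\otimes\mathbb R^{2\times2}$, and these form a closed set. Hence $\mathcal T_0$ has the form (6.1).

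Since $\mathcal T_0$ is singular, there is a complex pair $(\alpha,\beta)\ne(0,0)$ such that both $\beta\Gamma_0-\alpha\Gamma_1$ and $\alpha K_0-\beta K_1$ are singular [3]. Let $x$ be a right null vector of the former, and let the row $y$ be a left null vector of the latter. Then $\Gamma_0x=\alpha u$ and $\Gamma_1x=\beta u$ for some $u$. It follows that $\mathcal T_0(xy)=uy(\alpha K_0-\beta K_1)=0$. This is impossible, since $xy$ has rank one. □

The difficulty is not confined to preconditioners. Consider the multiterm equation

$$\sum_{j=1}^kG_jTK_j=F,\tag{6.2}$$

where $k\ge2$, all matrices have order $s$, and $G_j,K_j$ are symmetric positive definite. It has a unique solution $T$. For $k\ge3$, no counterpart of the Bartels–Stewart method is known for it (see [17,19]).

**Proposition 6.2.** From (6.2) one can construct, in $O(ks^3+k^2s^2)$ operations, an equation (1.1) with $N=ks$ and $p=(2k-1)s$ that has the following properties.

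- All the eigenvalues of $B$ have modulus $\tau$, where $\tau>\|A\|_2$ can be chosen freely.
- The solution $T$ is obtained, by two triangular solves, from the residual of one GMRES step with $X_0=0$.

*Proof.* Let $G_j=U_jU_j^*$ and $K_j=W_j^*W_j$ be Cholesky factorizations. Define $k\times k$ block matrices $A$, $\tilde B$ and $\tilde C$ whose only nonzero blocks are

$$A_{j+1,j}=U_{j+1}^{-1}U_j,\qquad\tilde B_{j+1,j}=W_{j+1}W_j^{-1}\qquad(1\le j<k),$$

$$\tilde B_{1,k}=\tau^kW_1W_k^{-1},\qquad\tilde C_{1,1}=U_1^{-1}FW_1^{-1}.$$

Then $A$ does not depend on $\tau$, and $\tilde B^k=\tau^kI$. Let $\mathcal V$ consist of the first $(k-1)s$ columns of $I_{ks}$, and put

$$B=\mathrm{diag}(\tilde B,\tau I_{(k-1)s}),\qquad C=[\tilde C,\mathcal V].$$

We have $\mathcal K_1(A,C)=\mathrm{Range}(\mathcal V)$, and the minimization splits along the two diagonal blocks of $B$. The first $ks$ columns of $R^g$ are therefore characterized by

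$$R=\tilde C-(AX-X\tilde B),\qquad\mathrm{Range}(X)\subset\mathrm{Range}(\mathcal V),\qquad\mathcal V^*(A^*R-R\tilde B^*)=0 .$$

We claim that $R$ is block diagonal, with $R_{j,j}=U_j^*TW_j^*$.

For this matrix and $j<k$, the only nonzero block in block row $j$ of $A^*R$, and of $R\tilde B^*$, is in position $(j,j+1)$. It equals $U_j^*TW_{j+1}^*$ in both cases. Hence the third condition holds.

Next, put $\Xi_0=0$ and $\Xi_j=\sum_{i\le j}G_iTK_i-F$ for $j\ge1$, so that $\Xi_k=0$. Let $X$ have the blocks $X_{j,j+1}=U_j^{-1}\Xi_jW_{j+1}^{-1}$ for $1\le j<k$, and zero blocks elsewhere. Its last block row vanishes, which is the second condition. The matrix $AX-X\tilde B$ is block diagonal, with blocks $U_j^{-1}(\Xi_{j-1}-\Xi_j)W_j^{-1}$. Subtracting it from $\tilde C$ leaves the blocks $U_j^{-1}G_jTK_jW_j^{-1}=U_j^*TW_j^*$. This proves the claim, and $T=(U_1^*)^{-1}R_{1,1}(W_1^*)^{-1}$. □

An error $E$ in $R^g$ changes $T$ by at most $\|U_1^{-1}\|_2\|W_1^{-1}\|_2\|E\|_F$ in the Frobenius norm. So a GMRES solver that needed only $\mathcal F(A)\cap\mathrm{sp}(B)=\emptyset$, and had the cost stated in corollary 4.2 with $\kappa=1+p$, would solve every equation (6.2) with fixed $k$ in $O(s^{3.5})$ operations, up to a logarithm of the accuracy and of the conditioning.

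## 7. Conclusion

Disjointness of the fields of values, which guarantees the convergence of GMRES for Sylvester equations, also makes each step inexpensive. After one Riccati equation, the least squares problem is solved to a prescribed accuracy by a bounded number of small Sylvester solves if $B$ is normal or $A$ is symmetric, and by $O(\sqrt p)$ of them in general. These counts do not depend on the size of the separation or on the block size. The weaker condition $\mathcal F(A)\cap\mathrm{sp}(B)=\emptyset$ excludes stagnation, but it leaves a step at least as hard as a multiterm equation with positive definite coefficients.

We have not analyzed rounding errors or carried out numerical tests. Proposition 5.4 concerns only corrections that are independent of $B$, and we do not know whether a method adapted to $B$ can remove the factor $\sqrt p$.
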